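\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{\textbf{The smallest DEM farsighted stable set in matching markets with couples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many matchings a farsighted prediction must contain in markets with couples, strict preferences and one position per hospital. We use the definitions of Atay, Funck, Mauleon and Vannetelbosch, who proposed the DEM farsighted stable set for these markets. We construct markets with $N$ agents in which every farsighted stable set and every DEM farsighted stable set has at least $(3/2)^{\lfloor N/4\rfloor}$ elements. We then prove that this lower bound is optimal up to its base: every market has a DEM farsighted stable set with at most $b^N$ elements, for an absolute constant $b$. The upper bound holds even though the number of matchings, and of stable matchings, can be $N^{\Omega(N)}$.
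\end{abstract}

\section{Introduction}

In the two-sided markets of Gale and Shapley (1962), a stable matching can always be found. This guarantee is lost once some students apply as couples (Roth, 1984). One may then have to predict a set of matchings, and such a prediction is informative only to the extent that the set is small.

For farsighted agents, predictions are built on the indirect dominance relation of Harsanyi (1974) and Chwe (1994). A stable matching is by itself a farsighted stable set in marriage markets (Mauleon, Vannetelbosch and Vergote, 2011) and in roommate markets (Klaus, Klijn and Walzl, 2011). Atay, Funck, Mauleon and Vannetelbosch (2025), henceforth AFMV, prove that with couples the singleton farsighted stable sets are exactly the stable matchings. Since a farsighted stable set may fail to exist, they turn to the DEM farsighted stable set of Herings, Mauleon and Vannetelbosch (2009, 2010), which always exists. The sets in their examples have at most three elements. However, the existence argument only bounds the size by the number of all matchings, which can be $N^{\Theta(N)}$ with $N$ agents. How close to a single matching can the prediction be brought when no matching is stable?

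We answer this question in the model of AFMV, where preferences are strict, each hospital has one position, and a deviation is deterred when some deviator may fail to gain strictly. In the worst case over markets with $N$ agents, the smallest DEM farsighted stable set has
\[
2^{\Theta(N)}
\]
elements. The lower bound (Theorem \ref{thm:lower}) comes from an elementary construction and applies to every externally stable set, hence also to farsighted stable sets. Most of the work goes into showing that no market does essentially worse (Theorem \ref{thm:upper}). We also show that if there are $k\le N/4$ couples and all other students are single, the smallest externally stable set has $(N/k)^{\Theta(k)}$ elements in the worst case.

We know of no earlier bounds of this kind. The closest results count stable matchings in marriage markets with $n$ agents on each side. Karlin, Oveis Gharan and Weber (2018) prove that there are $2^{O(n)}$ of them, a theorem that we use. Palmer and P\'alv\"olgyi (2022) improve the base by revealing partners in random order, and Kawarabayashi, Wada and Yoneda (2026) obtain $2.999^n$. These proofs rest on the rotation structure of marriage markets, and their conclusion is false with couples (Example \ref{ex:many}). Moreover, we have to dominate all matchings, stable or not. Our main tool is instead a lemma on arbitrary probability distributions over three-sided matchings. Its proof combines an energy increment, as in regularity lemmas, with the idea that revealing a few random coordinates makes the others nearly independent (Montanari, 2008; Raghavendra and Tan, 2012). To deter deviations, we adapt the argument by which Chwe (1994) shows that the largest consistent set is externally stable.

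Section \ref{sec:model} describes the market and Section \ref{sec:far} the solution concepts. Section \ref{sec:lower} contains the lower bound and Section \ref{sec:upper} proves its optimality. Section \ref{sec:conc} lists what remains open.

\section{Matching with couples}\label{sec:model}

There is a finite set $H$ of hospitals, each with one position, and a finite set $C$ of couples, each made up of a first and a second student. Hospitals and couples are the \emph{agents}, and $N=|H|+|C|$. A \emph{link} is a pair $(s,h)$ of a student and a hospital; its agents are $h$ and the couple of $s$. A \emph{matching} $\mu$ is a set of links in which no student and no hospital appears twice. It is a matching \emph{on} $Y$ if the agents of all its links belong to $Y$. We write $\mu(h)$ for the student of $h$, or $\emptyset$ if $h$ is vacant, and $\mu(c)$ for the set of links of couple $c$.

Each agent $i$ has a strict ranking $\succ_i$ of the possible values of $\mu(i)$ and compares matchings accordingly. A value is \emph{acceptable} if it is preferred to $\emptyset$. Preferences are otherwise unrestricted.

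A \emph{contract} of couple $c$ is a nonempty possible value of $\mu(c)$ that $c$ prefers to each of its proper subsets and whose hospitals find their students acceptable. A contract thus has one or two links. A couple is \emph{proper} if it has a two-link contract. A single student is treated as a couple that finds every employment of its second member unacceptable, and so is not proper.

A matching $\lambda$ is \emph{individually rational} if every $\lambda(c)$ is empty or a contract. A contract $e$ of $c$ \emph{blocks} $\lambda$ if $e\succ_c\lambda(c)$ and each hospital $h$ of $e$ weakly prefers its student in $e$ to $\lambda(h)$. An individually rational matching that no contract blocks is \emph{stable}.

For a set $Y$ of agents, let $\sigma(Y)$ be the outcome of deferred acceptance when the couples in $Y$ propose their one-link contracts with hospitals in $Y$. By the usual argument, $\sigma(Y)$ is an individually rational matching on $Y$ that no one-link contract on $Y$ blocks.

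\section{Farsighted stable sets}\label{sec:far}

The following definitions are those of AFMV, written in terms of links. A coalition $T\subseteq H\cup C$ can \emph{enforce} $\mu'$ over $\mu$ if $T$ contains both agents of each link in $\mu'\setminus\mu$ and at least one agent of each link in $\mu\setminus\mu'$.

\begin{definition}
A matching $\lambda$ \emph{indirectly dominates} $\nu\ne\lambda$, written $\lambda\gg\nu$, if there are matchings $\nu=\mu_0,\dots,\mu_r=\lambda$ and coalitions $T_0,\dots,T_{r-1}$ such that each $T_t$ can enforce $\mu_{t+1}$ over $\mu_t$ and all its members strictly prefer $\lambda$ to $\mu_t$. We write $\lambda\unrhd\nu$ if $\lambda\gg\nu$ or $\lambda=\nu$.
\end{definition}

\begin{definition}
Consider the following conditions on a set $V$ of matchings.
\begin{itemize}
\item[(I)] \emph{Internal stability}: no member of $V$ indirectly dominates another.
\item[(E)] \emph{External stability}: for each matching $\nu$ there is $\lambda\in V$ with $\lambda\unrhd\nu$.
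\item[(D)] \emph{Deterrence}: whenever $T$ can enforce $\mu'\notin V$ over $\mu\in V$, there is $\lambda\in V$ such that $\lambda\gg\mu'$ and some member of $T$ does not strictly prefer $\lambda$ to $\mu$.
\end{itemize}
A \emph{farsighted stable set} satisfies (I) and (E). A \emph{DEM farsighted stable set} is an inclusion-minimal set satisfying (D) and (E).
\end{definition}

The next two lemmas are variants of Lemma 1 and Proposition 1 of AFMV. We prove them in the form that we need, which includes matchings $\nu$ that are not individually rational.

\begin{lemma}\label{lem:nec}
If $\lambda\unrhd\nu$ and $\lambda(c)\ne\nu(c)$, then $c$ or one of the hospitals of $\nu(c)$ strictly prefers $\lambda$ to $\nu$.
\end{lemma}

\begin{proof}
Consider the first step from $\nu$ towards $\lambda$ that changes the links of $c$. The moving coalition contains $c$ or a hospital of $\nu(c)$, and this agent still has its assignment under $\nu$.
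\end{proof}

Say that $\lambda$ \emph{covers} $\nu$ if $\lambda$ is individually rational and no contract contained in $\nu$ blocks $\lambda$. This includes one-link contracts that are part of a two-link contract of $\nu$. An individually rational matching covers itself.

\begin{lemma}\label{lem:suff}
If $\lambda$ covers $\nu$, then $\lambda\unrhd\nu$.
\end{lemma}

\begin{proof}
Start at $\nu$. As long as some agent with a link strictly prefers $\lambda$ to the current matching, let that agent delete its links. The process ends at some $\nu'\subseteq\nu$.

Suppose that $\nu'(c)\notin\{\emptyset,\lambda(c)\}$. Then $c$ strictly prefers $\nu'$ to $\lambda$, and the hospitals of $\nu'(c)$ weakly prefer $\nu'$ to $\lambda$. As $\lambda$ is individually rational, the subset of $\nu'(c)$ that $c$ likes best is a contract that blocks $\lambda$, a contradiction. So $\nu'(c)\in\{\emptyset,\lambda(c)\}$ for all $c$. The agents of the links in $\lambda\setminus\nu'$ are therefore unmatched at $\nu'$. They strictly prefer $\lambda$ and can enforce it.
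\end{proof}

The following example shows that the upper bound cannot come from counting the matchings that nobody blocks.

\begin{example}\label{ex:many}
Take $n$ couples and hospitals $h_j,h_j'$ for $1\le j\le n$. Each couple accepts exactly the pairs $(h_j,h'_j)$. Each $h_j$ accepts all first students and ranks them in the order of their couples. Each $h_j'$ accepts all second students and ranks them in the reverse order. The two hospitals of a pair never agree on a replacement, so all $n!$ assignments of couples to pairs are stable.
\end{example}

\section{Markets without small stable sets}\label{sec:lower}

Our building block consists of $m$ copies of a small market without stable matchings, all sharing one couple. For $m=1$ it is a variant of the market of Roth (2008) used in Example 4 of AFMV.

\begin{example}\label{ex:block}
There are a couple $c=(s,s')$, single students $a_1,\dots,a_m$, and hospitals $h_i,h'_i$ for $1\le i\le m$. The table lists acceptable assignments from best to worst. Unacceptable ones are ranked arbitrarily.
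\[
\begin{array}{cc@{\qquad\quad}cc}
h_i & h'_i & a_i & c\\ \hline
s & a_i & h_i & (h_1,h'_1)\\
a_i & s' & h'_i & \vdots\\
 & & & (h_m,h'_m)
\end{array}
\]
For $0\le j\le m+1$, let $\nu_j$ place $a_i$ at $h'_i$ for $i<j$ and at $h_i$ for $i>j$. If $1\le j\le m$, it also places $c$ at $(h_j,h'_j)$. All other students are unemployed.
\end{example}

\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $N\ge4k$, there is a market with $N$ agents and $k$ proper couples in which every externally stable set contains at least
\[
\Bigl(\max\Bigl\{\frac32,\frac{N}{6k}\Bigr\}\Bigr)^{k}
\]
matchings. The same bound therefore holds for every farsighted stable set and every DEM farsighted stable set of this market.
\end{theorem}

\begin{proof}
Let $m=\lfloor (N/k-1)/3\rfloor\ge1$. Take $k$ disjoint copies of Example \ref{ex:block}, and add hospitals that nobody accepts until there are $N$ agents. A \emph{test} is a matching that consists of some $\nu_j$ in each copy. There are $(m+2)^k$ tests.

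Fix any matching $\lambda$ and one copy. Let $J$ be the set of indices $j$ such that $\lambda\unrhd\nu$ for some test $\nu$ that uses $\nu_j$ in this copy. For $j\in J$, Lemma \ref{lem:nec} gives the following facts about $\lambda$.
\begin{enumerate}
\item[(1)] If $i>j$, then $\lambda(h_i)\in\{a_i,s\}$.
\item[(2)] If $i<j$, then $a_i$ is at $h_i$ or $h'_i$.
\item[(3)] If $1\le j\le m$, then $c$ is at $(h_j,h'_j)$ or $a_j$ is at $h'_j$. Here (2) excludes the pairs that $c$ likes better.
\item[(4)] If $j=m+1$, then $\lambda(c)$ is empty or acceptable.
\end{enumerate}
Suppose that $J$ contains $j<i<l$. By (3) for $i$, student $a_i$ is not at $h_i$. So $\lambda(h_i)=s$ by (1) for $j$. If $l\le m$, the same reasoning gives $\lambda(h_l)=s$, which is impossible. If $l=m+1$, then (4) places $c$ at $(h_i,h'_i)$, contradicting (2) for $l$. Hence $|J|\le2$.

It follows that $\lambda\unrhd\nu$ for at most $2^k$ tests $\nu$. An externally stable set thus has at least $((m+2)/2)^k$ elements, and $(m+2)/2\ge\max\{3/2,N/(6k)\}$.
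\end{proof}

Taking $k=\lfloor N/4\rfloor$ gives the bound $(3/2)^{\lfloor N/4\rfloor}$. For $N=4k$, no agent in this market has more than two acceptable assignments.

\begin{remark}
The statement about farsighted stable sets is not vacuous. Let $m=1$ and let $k$ be even. Each copy has three pairwise incompatible contracts: $e_0$, which places $c$ at $(h_1,h_1')$, $e_1=\{(a_1,h'_1)\}$ and $e_2=\{(a_1,h_1)\}$. Within a copy, $e_t$ is blocked only by $e_{t+1}$, with indices modulo $3$. Let $V$ consist of the matchings that use $e_{x_i}$ in copy $i$, where $x_1+x_2\equiv x_3+x_4\equiv\dots\equiv0$. Of any two members of $V$, each contains a contract that blocks the other, so Lemma \ref{lem:nec} gives (I). The contracts in any matching block at most two of the three options for each pair of copies, so Lemma \ref{lem:suff} gives (E).
\end{remark}

\section{Markets with arbitrary preferences}\label{sec:upper}

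We now show that exponential size always suffices. We first prove a lemma on three-sided matchings, then use it to obtain (E), and finally add (D).

Let $X_1,X_2,X_3$ be disjoint sets of size $n\ge1$. An \emph{edge} is a set consisting of one element from each, and a \emph{perfect matching} is a partition of the $3n$ elements into edges. Every element $v$ has a strict linear order $\succ_v$ on the edges containing it. For a set $M$ of disjoint edges, an element $v$ is \emph{used} if it lies in an edge of $M$, and that edge is denoted $M(v)$. Given a perfect matching $\nu$, a used element $v$ \emph{gains} if $M(v)\succ_v\nu(v)$.

\begin{lemma}\label{lem:key}
There are absolute constants $\alpha,A>0$ with the following property. Let $\nu$ be a random perfect matching with any distribution. Then there are an event $\mathcal E$ of probability at least $e^{-An}$ and a set $M$ of at least $\alpha n$ disjoint edges, each belonging to $\nu$ with positive probability, such that one of the following holds.
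\begin{itemize}
\item[(a)] For every $\nu\in\mathcal E$, we have $M\subseteq\nu$.
\item[(b)] For every $\nu\in\mathcal E$, all used elements of $X_1$ gain, every edge of $\nu$ that meets $M$ contains an element that gains, and at least $2|M|$ edges of $\nu$ meet $M$.
\end{itemize}
\end{lemma}

The idea is to condition until the elements of a typical edge fare almost independently under $\nu$. Many edges then improve on $\nu$ by a margin that is visible on a grid of bounded size. The improving edges depend on $\nu$, but one set of them works for all $\nu$ that look the same on the grid.

\begin{proof}
Put $\gamma=1/100$ and $\theta=\gamma/20$. Let $K_0$ be a sufficiently large power of two and $\varepsilon=K_0^{-2}$. Constants in $O(\cdot)$ do not depend on $K_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $K_0\to\infty$, uniformly in all other data, and $o(n)$ means $o(1)n$. We identify events with their indicators.

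\medskip\noindent\emph{Step 1: conditioning.}
An \emph{item} is an edge or a two-element subset of an edge, called a \emph{pair}. For an item $S$, let $I_S$ be the event that $S$ is contained in an edge of $\nu$. The \emph{mass} of $S$ is $p_S=\Pr[I_S]$. Edges have total mass $n$ and pairs have total mass $3n$. For an edge $t\ni v$, let $q_v(t)=\Pr[\nu(v)\prec_v t]$. With $g(x,y)=x^{1+\theta}(2-y)^{-\theta/2}$, define
\[
\Phi(\nu)=\sum_S\Bigl(p_S^{1+\theta}+\sum_{v\in S}\max_{t\ni v}\,g\bigl(\Pr[I_S,\ \nu(v)\succeq_v t],\,q_v(t)\bigr)\Bigr).
\]
This depends only on the distribution of $\nu$, and $0\le\Phi\le13n$.

Choose an event $\mathcal E_0$ maximizing $\ln\Pr[\mathcal E_0]+\Phi(\nu\mid\mathcal E_0)$. Then $\Pr[\mathcal E_0]\ge e^{-13n}$. From now on we condition on $\mathcal E_0$ and ignore items of mass zero. By maximality, conditioning further on an event of probability $\pi$ raises $\Phi$ by at most $\ln(1/\pi)$. Hence every function $Z$ of $\nu$ satisfies
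\[
\E\,\Phi(\nu\mid Z)-\Phi(\nu)\le\Ent(Z),
\]
where $\Ent$ denotes Shannon entropy.

Let $t_{S,v}$ attain the maximum in $\Phi$. If $S$ is an edge, we can and do take $t_{S,v}=S$. Let $L_{S,v}$ be the event $\nu(v)\prec_v t_{S,v}$. Comparing $t_{S,v}$ with the worst edge of $v$ gives
\begin{equation}\label{eq:t}
\Pr[L_{S,v}\mid I_S]\le1-2^{-\theta/2}\le\theta .
\end{equation}
For random $x,y\in[0,1]$, Taylor's theorem gives $\E x^{1+\theta}\ge(\E x)^{1+\theta}+\frac\theta2\Var x$ and $\E\sqrt{2-y}\le\sqrt{2-\E y}-\frac1{24}\Var y$. By H\"older's inequality,
\[
\E g(x,y)\ge(\E x)^{1+\theta}\bigl(\E\sqrt{2-y}\bigr)^{-\theta}
\ge g(\E x,\E y)+\tfrac{\theta}{48}(\E x)^{1+\theta}\Var y .
\]
Apply these bounds to the conditional probabilities given $Z$, keeping each $t_{S,v}$ fixed. Using \eqref{eq:t}, we obtain
\begin{equation}\label{eq:var}
\sum_S\Var\Pr[I_S\mid Z]+\sum_S\sum_{v\in S}p_S^{1+\theta}\Var\Pr[L_{S,v}\mid Z]=O(\Ent(Z)).
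\end{equation}
We will also use that $\Var\Pr[L\mid Z]\ge4\Cov(L,B)^2$ for any event $L$ and any event $B$ determined by $Z$.

\medskip\noindent\emph{Step 2: near independence.}
The \emph{cell} of an edge $e$ at $v\in e$ is $\lfloor q_v(e)/\varepsilon\rfloor$. Let $B_v(e)$ be the event that $\nu(v)$ has a lower cell at $v$ than $e$ has. It is contained in the event $\nu(v)\prec_v e$, and the difference has probability less than $\varepsilon$. The \emph{scale} of an item $S$ is the power of two $K$ such that $1/(2K)<p_S\le1/K$.

Fix $\beta\in\{\gamma,1/3\}$ and a scale $K\ge K_0$, and put $\delta=K^{-\beta/20}$. For an element $w$, let $D_w$ record the cell of $\nu(w)$ at $w$ and those $w'\in\nu(w)\setminus\{w\}$ with $p_{ww'}\ge\delta$. It takes at most $(1+1/\varepsilon)(1+1/\delta)^2$ values, so $\Ent(D_w)=O(\log K)$.

Let $S$ have scale $K$ and let $v\in S$. Call $(S,v)$ \emph{$\beta$-spread} if $p_{vw}\le K^{-\beta}$ for all $w\in S\setminus\{v\}$. Call it \emph{$\beta$-bad} if it is $\beta$-spread and $|\Cov(L_{S,v},B)|>\delta$ for some event $B$ determined by $(D_w)_{w\in S\setminus\{v\}}$. We claim that the bad $(S,v)$, over both values of $\beta$ and all $K\ge K_0$, have total mass $o(n)$.

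Form a set $R$ by including each element with probability $\delta^6$, independently of the others and of $\nu$. Let $Z_R=(D_w)_{w\in R}$, so that $\E_R\Ent(Z_R)=O(\delta^6n\log K)$. Call $(S,v)$ \emph{volatile} if $\E_R\Var\Pr[L_{S,v}\mid Z_R]>\delta^4$. Since $p_S^\theta\ge\delta/2$ at scale $K$, \eqref{eq:var} shows that the volatile $(S,v)$ of this scale have mass $O(\delta n\log K)$.

Now fix $v$. Divide the $\beta$-bad, non-volatile $(S,v)$ of scale $K$ into $O(\delta^{-2})$ groups according to $\lfloor\Pr[L_{S,v}]/\delta^2\rfloor$. Consider one group, and let $L$ be the event $L_{S,v}$ of one of its members. The events of the group are nested, so each differs from $L$ with probability at most $\delta^2$.

Suppose that the group has at least $\delta^{-12}$ members with pairwise disjoint sets $S\setminus\{v\}$. With probability at least $1/2$, one of these sets lies in $R$. In that case
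\[
\Var\Pr[L\mid Z_R]\ge4(\delta-\delta^2)^2\ge\delta^2 .
\]
This contradicts non-volatility. So there are at most $2\delta^{-12}$ elements $w\ne v$, each with $p_{vw}\le\delta^{20}$, such that every item of the group contains one of them. The items containing both $v$ and $w$ have mass $2p_{vw}$, so the group has mass $O(\delta^8)$. Summing over groups and over $v$ gives $O(\delta^6n)$. The claim follows by summing over $K$ and $\beta$.

\medskip\noindent\emph{Step 3: typical edges.}
There are at most $n/\varepsilon$ edges of mass above $\varepsilon$. Suppose that their total mass is at least $n/100$. Then $\nu$ contains at least $n/200$ of them with probability at least $1/200$. Some fixed set of at least $n/200$ of them is thus contained in $\nu$ with probability at least $2^{-n/\varepsilon}/200$, and (a) holds. So assume that their total mass is less than $n/100$.

Name the elements of each edge $e$ as $u,v,w$ in such a way that $\{u,v\}$ is a pair of largest mass in $e$ and $v\notin X_1$. We call $w$ the \emph{third element}. An edge $e$ of scale $K$ is \emph{typical} if:
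\begin{enumerate}
\item[(T1)] $p_e\le\varepsilon$, and $q_z(e)\ge1/100$ for all $z\in e$;
\item[(T2)] $p_{uw},p_{vw}\le K^{-1/3}$;
\item[(T3)] no $(S,z)$ with $z\in S\subseteq e$ is bad, for either value of $\beta$;
\item[(T4)] $e\succeq_u t_{uv,u}$;
\item[(T5)] if $p_{uv}>1/K_0$, then $\Pr[B_u(e)\mid I_{uv}]\ge1/200$.
\end{enumerate}
The edges violating (T1) have mass at most $n/100+3n(1/100+\varepsilon)$. We bound the other violations among edges satisfying (T1). An edge violating (T2) has an element lying in two of its pairs of mass above $K^{-1/3}$. There are at most $3nK^{2/3}$ such edges of scale $K$, so their mass over all scales is $o(n)$. Condition (T3) excludes mass $o(n)$ by Step 2, and (T4) excludes at most $6\theta n$ by \eqref{eq:t}. An edge violating (T5) has $\Pr[I_{uv},\ \nu(u)\prec_u e]<p_{uv}/200+\varepsilon$. For a given ordered pair $(u,v)$, such edges have mass at most $p_{uv}/200+2\varepsilon\le p_{uv}/50$, for a total of at most $6n/50$. Hence typical edges have mass at least $n/2$.

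We claim that, for some $\kappa>0$ independent of $K_0$, every typical edge can be assigned one of two types:
\[
\begin{array}{ll}
\text{type I:} & \Pr[B_u(e)\cap B_v(e)]\ge\kappa;\\[2pt]
\text{type II:} & p_{uv}>K^{-\gamma}\ \text{ and }\ \Pr[B_u(e)\mid I_{uv}]\ge\kappa .
\end{array}
\]
Note that $B_v(e)$ is determined by $D_v$ and has probability at least $1/100-\varepsilon$.

If $p_{uv}\le K^{-\gamma}$, then $(e,u)$ is $\gamma$-spread. By (T1) and (T3), $\Pr[B_u(e)\cap B_v(e)]\ge10^{-4}-o(1)$, which gives type I. If $p_{uv}$ exceeds both $K^{-\gamma}$ and $1/K_0$, then (T5) gives type II.

It remains to consider $K^{-\gamma}<p_{uv}\le1/K_0$. The pair $\{u,v\}$ has scale at least $K_0$, and $(\{u,v\},u)$ is automatically spread at that scale. Let $L=L_{uv,u}$. If $\Pr[L]\ge1/400$, then (T3) gives $\Pr[L\cap B_v(e)]\ge1/40000-o(1)$. By (T4), $L$ implies $\nu(u)\prec_u e$, so $e$ has type I. If $\Pr[L]<1/400$, let $t'$ be the worst edge for $u$ in the cell of $e$. Then $B_u(e)$ is the event $\nu(u)\prec_u t'$, and $q_u(t')\ge1/200$. Comparing $t'$ with the maximizer $t_{uv,u}$ gives
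\[
\bigl(1-\Pr[B_u(e)\mid I_{uv}]\bigr)^{1+\theta}\le\Bigl(\frac{2-1/200}{2-1/400}\Bigr)^{\theta/2}<1,
\]
so $e$ has type II. This proves the claim.

For type I, let $J_e$ be the sure event and $G_e=B_u(e)\cap B_v(e)$. For type II, let $J_e=I_{uv}$ and $G_e=I_{uv}\cap B_u(e)$. In both cases $\Pr[J_e]\ge K^{-\gamma}$. Now use Step 2 with $\beta=1/3$, so that $\delta=K^{-1/60}=o(1)K^{-\gamma}$. The event $G_e$ is determined by $D_u$ and $D_v$, and $(e,w)$ is spread by (T2). Conditions (T1) and (T3) yield
\begin{equation}\label{eq:G}
\Pr[G_e,\ \nu(w)\prec_w e]\ge\frac{\kappa}{100}\Pr[J_e]-\delta\ge\frac{\kappa}{200}\Pr[J_e].
\end{equation}

\medskip\noindent\emph{Step 4: many disjoint improvements.}
Give each typical edge the random \emph{weight} $\omega_e=p_eJ_e/\Pr[J_e]$. If $F$ is a set of typical edges with a common third element and total mass $m$, then
\begin{equation}\label{eq:second}
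\E\Bigl(\sum_{e\in F}\omega_e\Bigr)^2\le2m^2+o(1)\,m .
\end{equation}
To see this, fix $e'\in F$ and consider the edges $e\in F$ of a scale $K$ at least that of $e'$. Both $J_e$ and $J_{e'}$ have probability at least $K^{-\gamma}$. So $\E\omega_e\omega_{e'}\le2p_ep_{e'}$ unless $\Cov(J_e,J_{e'})>K^{-2\gamma}$. By \eqref{eq:var} with $Z=J_{e'}$, only $O(K^{4\gamma})$ pairs $S$ have $\Cov(I_S,J_{e'})>K^{-2\gamma}$. Each is the pair $\{u,v\}$ of at most one $e\in F$, and for that edge $\E\omega_e\omega_{e'}\le K^{\gamma-1}p_{e'}$. As the sum of $K^{5\gamma-1}$ over the scales $K\ge K_0$ is $o(1)$, \eqref{eq:second} follows.

Call a typical edge $e$ \emph{good} for $\nu$ if $G_e$ and $B_w(e)$ occur. An edge for which the event in \eqref{eq:G} occurs is good unless it has the same cell at $w$ as $\nu(w)$. For fixed $w$, the typical edges with third element $w$ have mass at most $2\varepsilon$ in each cell and at most $1$ in total. Summing \eqref{eq:second} over cells shows that the largest weight that they place in one cell has expectation at most $\sqrt{4\varepsilon+o(1)}=o(1)$. Therefore the good edges have expected total weight at least $\kappa n/400-o(n)\ge\kappa n/500$.

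Let $M_\nu$ be a maximal set of good edges no two of which meet the same edge of $\nu$, and let $\tau=|M_\nu|\le n$. The edges of $\nu$ meeting $M_\nu$ contain at most $9\tau$ elements, and every good edge contains one of these. For any element $z$, the typical edges having $z$ as their $u$ or $v$ weigh at most $3$: type I contributes at most $1$, and type II at most $1$ for each of the two pairs in $\nu(z)$ that contain $z$. The weight $\ell_z$ of the typical edges with third element $z$ satisfies $\E\ell_z^2\le3$ by \eqref{eq:second}. By the Cauchy--Schwarz inequality,
\[
\frac{\kappa n}{500}\le27\,\E\tau+\E\sqrt{9\tau\sum\nolimits_z\ell_z^2}\le36\sqrt{n\,\E\tau}.
\]
So $\E\tau\ge2\alpha n$ for an absolute constant $\alpha\in(0,1/200]$, and $\Pr[\tau\ge\alpha n]\ge\alpha$.

Say that a good edge $e$ \emph{lifts} $z\in e$ if $B_z(e)$ occurs. It lifts $u$ and $w$, and hence its element of $X_1$. It also lifts $v$, unless $v$ lies in the same edge of $\nu$ as $u$. So every edge of $\nu$ that meets $e$ contains an element lifted by $e$. Since $e\notin\nu$, there are at least two such edges.

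Finally, record which elements $M_\nu$ uses and, for each used $z$, the cells at $z$ of $M_\nu(z)$ and $\nu(z)$. There are at most $(2+1/\varepsilon)^{6n}$ records. Let $\mathcal E$ be the event that $\nu$ has the most likely record among those with $\tau\ge\alpha n$, and put $M=M_{\nu_0}$ for one $\nu_0\in\mathcal E$. For any $\nu\in\mathcal E$, the sets $M$ and $M_\nu$ use the same elements, and every element lifted by $M_\nu$ gains under $M$. Thus (b) holds. As $K_0$ is an absolute constant, the event obtained in either case has probability at least $e^{-An}$ under the original distribution, for an absolute constant $A$.
\end{proof}

Lemma \ref{lem:key} does not yet give indirect dominance. When one partner is dismissed, the other may keep her job, and this remaining link can block. The next proof therefore begins by finding a fallback for each couple.

A \emph{frame} of size $n\ge0$ consists of a set $X_1$ of $n$ couples and disjoint sets $X_2,X_3$ of $n$ hospitals each. A \emph{full matching} of the frame consists of $n$ two-link contracts that place the first students of $X_1$ in $X_2$ and the second students in $X_3$. A matching $\lambda$ on the agents of the frame \emph{represents} a full matching $\nu$ if either $\lambda=\nu$, or $\lambda$ covers $\nu$ and leaves a hospital of the frame vacant.

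\begin{proposition}\label{prop:list}
There is an absolute constant $b_0$ such that every frame of size $n$ has a list of at most $b_0^n$ individually rational matchings that together represent all its full matchings.
\end{proposition}

\begin{proof}
For $n=0$ the list is $\{\emptyset\}$. Let $n\ge1$ and let $\nu$ be a random full matching. We first find an event of probability $e^{-O(n)}$, a set $U$ of agents and a matching $\lambda_U$ on $U$ with the following property: for each $\nu$ in the event, $U$ is the set of agents of at least $\alpha^2n/2$ of the contracts $\nu(c)$, and $\lambda_U$ represents the union of these contracts.

To \emph{fix} a set of agents that depends on $\nu$ means to condition on its most likely value, which has probability at least $2^{-3n}$. We fix a bounded number of sets and apply Lemma \ref{lem:key} twice, each time conditioning on the event that it provides.

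Each couple prefers one of its two links under $\nu$, taken alone, to the other. By symmetry, assume that with probability at least $1/2$, at least half of the couples prefer the second student's link. Condition on this, fix the set of agents in the contracts of these couples, and discard all other agents.

Give each couple $c$ a dummy $\hat c$. Apply Lemma \ref{lem:key} to the random perfect matching whose edges are $\{c,\hat c,h\}$, where $h$ employs the second student of $c$ under $\nu$. Couples and hospitals order edges by their preferences over the corresponding link of the second student. Ties and the orders of dummies are settled arbitrarily. Let $M$ be the resulting set of edges and $P$ its set of couples. There are two cases.
\begin{itemize}
\item[(A)] Alternative (a) holds. Then the second link of each $c\in P$ does not depend on $\nu$.
\item[(B)] Alternative (b) holds. Then $M$ offers each $c\in P$ a \emph{fallback} link $f_c$ that $c$ prefers, taken alone, to either of its links under $\nu$ taken alone. The couples and dummies of $M$ lie in only $|M|$ edges of the perfect matching. So each hospital of $M$ employs under $\nu$ a student of a couple outside $P$, and is the only used element of that edge. It therefore gains: it strictly prefers the student of its fallback link.
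\end{itemize}

Fix the set of agents in the contracts $\nu(c)$, $c\in P$, and apply Lemma \ref{lem:key} to these contracts, viewed as edges. A couple orders edges by its preferences. A hospital orders them by the student it receives, and breaks ties by the preferences of that student's couple. We obtain a set $M'$ of at least $\alpha^2n/2$ disjoint two-link contracts. Under alternative (a), we take $\lambda_U=M'$.

Under alternative (b), fix the set $U_1$ of agents in the contracts $\nu(c)$ that meet $M'$. Each couple of $M'$ strictly prefers $M'$ to $\nu$, and hence to every contract contained in its part of $\nu$. For every other couple $c\in U_1$, some hospital of $\nu(c)$ gains. That hospital receives a student from another couple, so its preference is strict.

In case (A), the couples and second hospitals of $M'$ lie in only $|M'|$ of the contracts $\nu(c)$. So the set $Q$ of first hospitals of $M'$ meets $|M'|$ further such contracts, and all hospitals of $Q$ are strictly better off. Fix the set $U_2\subseteq U_1$ of agents in these further contracts, and put
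\[
U=U_1,\qquad \lambda_U=M'\cup\sigma(U_2\setminus Q).
\]
A contract on $U_2$ contained in $\nu$ either involves a hospital of $Q$ or is a one-link contract on $U_2\setminus Q$. In neither case does it block. So $\lambda_U$ covers the part of $\nu$ on $U$. The first hospitals that the couples of $M'$ had under $\nu$ are vacant.

In case (B), let $W$ be the set of those fallbacks $f_c$ for which $c\in U_1$ is not in $M'$ and finds $f_c$ acceptable. These are contracts. Let $Q$ be the set of their hospitals. Fix the set $U_2$ of agents in the contracts $\nu(c)$ that meet $Q$, which is disjoint from $U_1$. Put
\[
U=U_1\cup U_2,\qquad \lambda_U=M'\cup W\cup\sigma(U_2\setminus Q).
\]
A couple $c\in U_1$ outside $M'$ receives the better of $f_c$ and $\emptyset$, so neither of its links under $\nu$ blocks. Nor does $\nu(c)$ block, since one of its hospitals is strictly better off. Contracts on $U_2$ are handled as in case (A). So $\lambda_U$ covers the part of $\nu$ on $U$. It fills only $2|M'|$ of the at least $4|M'|$ hospitals in $U_1$. This completes the construction.

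The contracts outside $U$, including the discarded ones, form a random full matching of a fixed frame of size at most $(1-\alpha^2/2)n$. Moreover, the union of representatives of two parts represents their union. By induction, there is an absolute constant $A'$ such that, under any distribution, some fixed matching represents $\nu$ with probability at least $e^{-A'n}$. Apply this repeatedly to the uniform distribution on the full matchings not yet represented. There are at most $(n!)^2$ full matchings, so $O(n^2e^{A'n})$ rounds exhaust them.
\end{proof}

Choose one such list for each frame. For a set $Y$ of agents, let $\mathcal G(Y)$ consist of all matchings $\lambda\cup\sigma(Y\setminus X)$, where $\lambda$ is on the list of a frame whose set of agents is $X\subseteq Y$.

\begin{proposition}\label{prop:ext}
Every matching on $Y$ is covered by a member of $\mathcal G(Y)$, and $|\mathcal G(Y)|\le(3b_0)^N$. In particular, $\mathcal G(H\cup C)$ is externally stable. If the market has $k\ge1$ proper couples, this set has at most $(2b_0)^k(eN/k)^{2k}$ elements.
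\end{proposition}

\begin{proof}
The two-link contracts in a matching $\nu$ on $Y$ form a full matching of some frame, with set of agents $X$. A listed $\lambda$ covers it. Every contract in $\nu$ of a couple outside $X$ is a one-link contract on $Y\setminus X$. So $\lambda\cup\sigma(Y\setminus X)$ covers $\nu$, and Lemma \ref{lem:suff} gives external stability.

There are at most $3^N$ frames. A frame containing a couple that is not proper has no full matching, and we give it the empty list. The number of other frames is at most $2^k\bigl(\sum_{n\le k}\binom Nn\bigr)^2\le2^k(eN/k)^{2k}$.
\end{proof}

Together with Theorem \ref{thm:lower}, this gives the order $(N/k)^{\Theta(k)}$ stated in the introduction. To obtain (D), we add to our set every deviation that it fails to deter. The vacancies in Proposition \ref{prop:list} keep the number of additions under control. We also use Theorem 1.1 of Karlin, Oveis Gharan and Weber (2018): there is an absolute constant $b_1$ such that every marriage market with $n$ agents on each side and strict complete preference lists has at most $b_1^n$ stable matchings.

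\begin{theorem}\label{thm:upper}
There is an absolute constant $b$ such that every couples market with $N$ agents, strict preferences and one position per hospital has a DEM farsighted stable set with at most $b^N$ matchings.
\end{theorem}

\begin{proof}
Let $\mathcal F$ consist of all matchings $\lambda_1\cup\lambda_2$, where $\lambda_1$ is one contract or a listed matching (possibly empty), and $\lambda_2\in\mathcal G(Y)$ for some $Y$ containing no agent of a link of $\lambda_1$. The members of $\mathcal F$ are individually rational, $|\mathcal F|=2^{O(N)}$, and $\mathcal F$ is externally stable.

Suppose that $T$ can enforce $\mu'\ne\mu$ over $\mu$. Call this move \emph{undeterred} if, for every $\lambda\in\mathcal F$ with $\lambda\unrhd\mu'$, all members of $T$ strictly prefer $\lambda$ to $\mu$. Let $V$ consist of $\mathcal F$ and all matchings reachable from it by undeterred moves. Then $V$ satisfies (E). A move from $V$ to a matching outside $V$ is not undeterred, so $V$ satisfies (D). Hence $V$ contains a DEM farsighted stable set, and it suffices to prove that $|V|=2^{O(N)}$.

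Let $\nu\in V$ be reached from $\mu_0\in\mathcal F$ through $\mu_0,\dots,\mu_r=\nu$, by undeterred moves of coalitions $T_0,\dots,T_{r-1}$. Call the links in $\nu\setminus\mu_0$ \emph{new}. We claim that
\begin{equation}\label{eq:new}
\text{no $\lambda\in\mathcal F$ that covers $\nu$ leaves the hospital of a new link vacant.}
\end{equation}
Indeed, $\lambda\unrhd\mu_r$ by Lemma \ref{lem:suff}. If $\lambda\unrhd\mu_{t+1}$, then all members of $T_t$ strictly prefer $\lambda$ to $\mu_t$, and therefore $\lambda\gg\mu_t$. By backward induction this holds for every $t$. The hospital $h$ of a new link belongs to some $T_t$. For the first such $t$, we have $\mu_t(h)\in\{\mu_0(h),\emptyset\}$. Thus $\lambda(h)\succ_h\mu_t(h)\succeq_h\emptyset$, which proves \eqref{eq:new}.

For each couple $c$, let $e_c$ be its favorite among $\emptyset$ and the contracts contained in $\nu(c)$. We draw three consequences from \eqref{eq:new}.

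First, every new link of $c$ belongs to $e_c$. Let $Y$ consist of all agents except $c$ and the hospitals of $\nu(c)$, and let $\lambda_2\in\mathcal G(Y)$ cover $\nu\setminus\nu(c)$. Then $e_c\cup\lambda_2\in\mathcal F$ covers $\nu$ and leaves the hospitals of $\nu(c)\setminus e_c$ vacant. So none of these links is new.

Second, the couples with two new links therefore hold a full matching of some frame, and this full matching is itself on the list of the frame. Otherwise a listed matching covers it and leaves one of its hospitals vacant. Adding a member of $\mathcal G(Y)$ that covers the rest of $\nu$, where $Y$ is the set of agents outside the frame, would contradict \eqref{eq:new}.

Third, let $P$ be the set of couples with exactly one new link, and let $Q$ be the set of hospitals of these links. For $c\in P$, let $s_c$ be the student of the new link and let $o_c=e_c\cap\mu_0$. Form a marriage market on $P$ and $Q$ in which $c$ ranks $h$ according to $o_c\cup\{(s_c,h)\}$ and $h$ ranks $c$ according to $s_c$. We show that the new links of $P$ form a stable matching of this market.

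Suppose that $(c,h)$ is a blocking pair, and let $f$ be the subset of $o_c\cup\{(s_c,h)\}$ that $c$ likes best. Then $f\succ_c e_c$. Since $c$ prefers $e_c$ to every subset of $o_c$, the set $f$ contains $(s_c,h)$. Hospital $h$ prefers $s_c$ to $\nu(h)$, who is acceptable by the first consequence. So $f$ is a contract. Let $Y$ consist of all agents except $c$, $h$ and the hospitals of $\nu(c)$, and let $\lambda_2\in\mathcal G(Y)$ cover the part of $\nu$ on $Y$. Any contract in $\nu$ that is not on $Y$ involves $c$ or $h$, who strictly prefers $f$ to it. Hence $f\cup\lambda_2\in\mathcal F$ covers $\nu$. It leaves the hospital of the new link of $c$ vacant, contrary to \eqref{eq:new}.

Consequently, $\nu$ is determined by the following data: the matching $\mu_0\in\mathcal F$ and its subset $\nu\cap\mu_0$; a frame and a member of its list; the sets $P$ and $Q$, together with $s_c$ and $o_c\subseteq\mu_0(c)$ for each $c\in P$; and a stable matching of the resulting marriage market. Each of these has $2^{O(N)}$ possible values, so $|V|=2^{O(N)}$.
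\end{proof}

\section{Concluding Remarks}\label{sec:conc}

In the unit-capacity model of AFMV, one matching is enough for a farsighted prediction exactly when a stable matching exists. Without one, exponentially many matchings can be necessary under any concept that requires external stability, and exponentially many always suffice for a DEM farsighted stable set.

Our proof gives a very large constant $b$ and no efficient algorithm, and we do not know the best base. Theorem \ref{thm:upper} concerns the smallest DEM farsighted stable set. It does not bound every such set, and it does not bound farsighted stable sets when they exist. For a fixed number of proper couples, Proposition \ref{prop:ext} gives an externally stable set of polynomial size, but we do not know whether deterrence can also be achieved at polynomial size. Finally, we have not proved an upper bound for hospitals with several positions.

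\section*{References}
\small
\begin{description}
\item Atay, A., S. Funck, A. Mauleon and V. Vannetelbosch (2025). Matching markets with farsighted couples. \emph{Social Choice and Welfare} 64, 465--481. Numbered statements refer to arXiv:2304.12276 (April 2023).
\item Chwe, M. S.-Y. (1994). Farsighted coalitional stability. \emph{Journal of Economic Theory} 63, 299--325.
\item Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
\item Harsanyi, J. C. (1974). An equilibrium-point interpretation of stable sets and a proposed alternative definition. \emph{Management Science} 20, 1472--1495.
\item Herings, P. J.-J., A. Mauleon and V. Vannetelbosch (2009). Farsightedly stable networks. \emph{Games and Economic Behavior} 67, 526--541.
\item Herings, P. J.-J., A. Mauleon and V. Vannetelbosch (2010). Coalition formation among farsighted agents. \emph{Games} 1, 286--298.
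\item Karlin, A. R., S. Oveis Gharan and R. Weber (2018). A simply exponential upper bound on the maximum number of stable matchings. \emph{Proceedings of STOC 2018}, 920--925. arXiv:1711.01032.
\item Kawarabayashi, K., H. Wada and M. Yoneda (2026). A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604.
\item Klaus, B., F. Klijn and M. Walzl (2011). Farsighted stability for roommate markets. \emph{Journal of Public Economic Theory} 13, 921--933.
\item Mauleon, A., V. Vannetelbosch and W. Vergote (2011). Von Neumann--Morgenstern farsightedly stable sets in two-sided matching. \emph{Theoretical Economics} 6, 499--521.
\item Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19, 385--403.
\item Palmer, C. and D. P\'alv\"olgyi (2022). At most $3.55^n$ stable matchings. \emph{Proceedings of FOCS 2021}. arXiv:2011.00915.
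\item Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proceedings of SODA 2012}, 373--387.
\item Roth, A. E. (1984). The evolution of the labor market for medical interns and residents: a case study in game theory. \emph{Journal of Political Economy} 92, 991--1016.
\item Roth, A. E. (2008). Deferred acceptance algorithms: history, theory, practice, and open questions. \emph{International Journal of Game Theory} 36, 537--569.
\end{description}

\end{document}
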